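# Stability Meets Transport: The Worst-Case Generalization Gap of Lipschitz-Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz stability measures the sensitivity of a learning algorithm in a metric on the data, but existing generalization bounds retain only the moments of that metric. We determine how the worst-case gap depends on its geometry. Let $W(n)$ be the mean 1-Wasserstein distance between the data distribution and an empirical measure of $n$ points. Among $\beta$-Lipschitz-stable algorithms with a 1-Lipschitz loss and $m$ samples, the largest expected gap has order $\beta\,W(\beta^2m)$. The upper bound holds with a universal constant for every distribution with a finite first moment. The lower bound holds with a universal constant in Hilbert space, $L_1$ and all other metrics of negative type, and within a factor $O(\log^*m)$ in every Polish space. Under a finite $L_p$ moment we prove a high-probability bound in which $\beta\log(1/\delta)$ replaces $\beta$. On the cube in dimension at least three, we determine the worst-case quantiles up to dimension-dependent constants.

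## 1 Introduction

An algorithm is Lipschitz stable if moving one training point by a distance $r$ changes its loss at any test point by at most $\beta r$. Kontorovich (2014) introduced this kind of condition to handle unbounded losses. Lei, Bonnerjee, Han and Wu (2026) pair it with a separate Lipschitz condition in the test point, and obtain high-probability bounds when distances have only a finite $p$-th moment.

Each of the two conditions gives a bound by itself. Stability bounds the expected gap by $\beta$ times the mean distance between two data points. A 1-Lipschitz loss bounds it by $W(m)$, the mean transport cost between the sample and the population. We ask: *for a given data distribution, how much can an algorithm overfit when it obeys both conditions?*

The answer can be polynomially smaller than both bounds. It is $\beta$ times the transport cost of a smaller sample, of size $\beta^2m$.

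### 1.1 Main Contributions

- In Section 2 we characterize the worst-case expected gap, one distribution at a time.

  **Theorem 1.1** (Theorem 2.3, informal). *For $0<\beta\le1$, up to a factor $O(\log^*m)$ that is absent in Euclidean spaces of any dimension,*
  $$\sup_A\ \mathbb E[R-R_{emp}]\asymp\beta\,W(\beta^2m).$$

- Theorem 2.4 gives the corresponding high-probability bound under a finite $L_p$ moment. At fixed confidence it vanishes as $m\to\infty$ for every stability level. The bound of Lei et al. requires $\beta\ll m^{-1/2}$.

- In Section 3 we obtain the rate $\beta^{1-2/d}m^{-1/d}$ for data in dimension $d\ge3$, and prove that the dependence of our stability term on the confidence level is sharp.

### 1.2 Related Work

**Uniform Stability.** The bounds of Bousquet and Elisseeff (2002) were improved by Feldman and Vondrák (2019) and Bousquet et al. (2020). For $\beta$-uniformly stable algorithms with bounded losses, Nguyen-Cung and Nguyen (2026a) reached $\beta\log(1/\delta)+\sqrt{\log(1/\delta)/m}$. This is optimal when the data distribution is chosen adversarially (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b). In our lower bounds the distribution is given, and only the algorithm and its loss are chosen.

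**Geometry of the Data.** Xu and Mannor (2012) derive generalization from partitions of the sample space. Gottlieb et al. (2016) use its intrinsic dimension, and Chuang et al. (2021) use transport costs between samples. These bounds do not use stability. The quantity $W(n)$ is classical (Ajtai et al., 1984; Fournier and Guillin, 2015).

**Combined Bounds.** Foster et al. (2019) combine stability with the complexity of data-dependent hypothesis sets. Zhang et al. (2018) use transport on the hypothesis space. To our knowledge, the effective sample size $\beta^2m$ has not appeared before.

## 2 Main Results

### 2.1 Preliminaries

Let $(\mathcal Z,\rho)$ be a Polish metric space with a Borel probability $\mathcal D$. Write $\|\rho\|_q=(\mathbb E\rho(z,z')^q)^{1/q}$ for independent $z,z'\sim\mathcal D$. We always assume $\|\rho\|_1<\infty$. Balls $B(z,r)$ are closed, $\mu(f)=\int f\,d\mu$, and $c,C$ denote positive universal constants.

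Let $S=(z_1,\dots,z_m)\sim\mathcal D^m$, and let $S^i$ be $S$ with $z_i$ replaced by $z_i'$. We describe an algorithm by its loss $L(S,z)=\ell(A_S,z)$. Its gap is
$$\Delta=R-R_{emp}=\mathbb E_zL(S,z)-\frac1m\sum_{i=1}^mL(S,z_i).$$

**Assumption 2.1.** For all $S,i,z_i',z,z'$,
$$|L(S,z)-L(S^i,z)|\le\beta\rho(z_i,z_i'),\qquad|L(S,z)-L(S,z')|\le\rho(z,z').$$

Let $\Gamma_m(\beta)$ be the supremum of $\mathbb E\Delta$ over all real-valued $L$ satisfying Assumption 2.1. It is nondecreasing in $\beta$.

**Remark 2.2.** These are the inequalities in Assumptions 3.1 and 3.3 of Lei et al., with $H=G=\rho$ and the loss rescaled so that $\beta'=1$. All our lower-bound algorithms are deterministic and symmetric. Requiring a nonnegative loss costs at most a factor two, since $L$ can be replaced by $\frac12[L(S,z)-L(S,o)+\rho(z,o)]$ for a fixed point $o$.

For a signed measure $\mu$ of total mass zero, let $\|\mu\|$ be the supremum of $\mu(f)$ over 1-Lipschitz $f$. By Kantorovich–Rubinstein duality, $\|P-Q\|$ is the 1-Wasserstein distance. Put
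$$X_z=\delta_z-\mathcal D,\qquad W(n)=\mathbb E\Big\|\frac1n\sum_{i=1}^nX_{z_i}\Big\|,$$
and set $W(x)=W(\lceil x\rceil)$ for real $x>0$. We write $W_Q$ when $Q$ replaces $\mathcal D$. By Jensen's inequality, $W(n)$ is nonincreasing and $nW(n)$ is nondecreasing on the integers. Also $W(1)=\|\rho\|_1$ and $W(n)\to0$.

The lower bound involves one more parameter. Let $\kappa\in[1,\infty]$ be the least number such that
$$\mathbb E\sup_{y\in B}\Big|\sum_{i=1}^k\epsilon_i\rho(y,x_i)\Big|\le\kappa r\sqrt k$$
for every ball $B$ of radius $r$ and all $x_1,\dots,x_k\in B$. Here and below, the $\epsilon_i$ are independent uniform signs. Set
$$\lambda=1+\log^*\min\{\kappa,m\},$$
where $\log^*x$ counts the applications of $\log_2$ needed to bring $x$ to at most 1.

Suppose $\rho$ has negative type, meaning $\rho(x,y)=|\varphi(x)-\varphi(y)|^2$ for a map $\varphi$ into Hilbert space. Translating $\varphi$ to vanish at the center of $B$ and expanding the square gives $\kappa\le4$. This covers Hilbert spaces, $L_1$ and trees. In doubling dimension $d$, Dudley's entropy bound gives $\kappa\le C\sqrt{d+1}$.

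### 2.2 Generalization Bounds

**Theorem 2.3.** *For all $m\ge1$ and $0<\beta\le1$,*
$$\frac c\lambda\,\beta\,W(\beta^2m)\le\Gamma_m(\beta)\le C\beta\,W(\beta^2m).$$

**Theorem 2.4.** *Let Assumption 2.1 hold, with $\|\rho\|_p<\infty$ for some $p\ge2$. For $0<\delta\le e^{-2}$, put $t=\log(1/\delta)$ and $b=\min\{1,\beta t\}$. With probability at least $1-\delta$,*
$$|\Delta|\le Cb\,W(b^2m)+C_p\,\mathcal E,\qquad\mathcal E=\|\rho\|_2\sqrt{\frac tm}+\frac{\|\rho\|_p}{m^{1-1/p}\delta^{1/p}}.$$
*If $\mathcal Z$ is bounded, $C_p\mathcal E$ may be replaced by $C\operatorname{diam}(\mathcal Z)\sqrt{t/m}$.*

**Remark 2.5 (Comparison).** Theorem 3.4 of Lei et al. gives a bound of order $\beta\|\rho\|_1+(1+\beta m)\mathcal E$. Theorem 2.4 removes the factor $1+\beta m$, so the polynomial tail is just that of an average of independent variables. For the discrete metric, the estimate $W\le1$ recovers the optimal uniform-stability bound. Our stability term is of smaller order than that bound's whenever $W(b^2m)\ll\operatorname{diam}(\mathcal Z)$. Table 1 gives an example.

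*Table 1. Order of the bounds at fixed confidence on $[0,1]^d$, for $d\ge3$ and $m^{-1/2}\le\beta\le1$.*

| Result | Bound | $d=4,\ \beta=m^{-1/4}$ |
|---|---|---|
| Lei et al. (2026) | $\beta\sqrt m$ | $m^{1/4}$ |
| Nguyen-Cung and Nguyen (2026a,b) | $\beta$ | $m^{-1/4}$ |
| Uniform convergence | $m^{-1/d}$ | $m^{-1/4}$ |
| **Theorem 2.4 (attained)** | $\beta^{1-2/d}m^{-1/d}$ | $m^{-3/8}$ |

## 3 Applications

### 3.1 Euclidean Data with Finite Moments

For a law on $\mathbb R^d$ with $d\ge3$, Theorem 1 of Fournier and Guillin (2015) gives $W(n)\le C_d\|\rho\|_2n^{-1/d}$. Theorem 2.4 therefore yields, with probability at least $1-\delta$,
$$|\Delta|\le C_d\|\rho\|_2\,\big(\beta\log(1/\delta)\big)^{1-2/d}m^{-1/d}+C_p\mathcal E.$$

For example, let $\ell(w,z)$ be convex, differentiable and 1-Lipschitz in a Hilbert-space parameter $w$. Suppose $\ell$ and $\nabla_w\ell$ are 1-Lipschitz in $z$. By strong convexity, replacing $z_i$ moves the minimizer of $R_{emp}(w)+\frac\mu2|w|^2$ by at most $\rho(z_i,z_i')/(\mu m)$. So the bound applies to regularized empirical risk minimization with $\beta=1/(\mu m)$.

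### 3.2 Sharp Rates and Tails on the Cube

For the uniform law on $[0,1]^d$, the order of $W(n)$ is $n^{-1/2}$ if $d=1$, $\sqrt{\log(1+n)/n}$ if $d=2$ (Ajtai et al., 1984), and $n^{-1/d}$ if $d\ge3$. For $m^{-1/2}\le\beta\le1$, Theorem 2.3 gives
$$\Gamma_m(\beta)\asymp_d\begin{cases}m^{-1/2},&d=1,\\ \sqrt{\log(1+\beta^2m)/m},&d=2,\\ \beta^{1-2/d}m^{-1/d},&d\ge3.\end{cases}$$

**Theorem 3.1.** *Let $\mathcal D$ be uniform on $[0,1]^d$, $d\ge3$. There is $t_0=t_0(d)$ such that the following holds for $t_0\le t\le m$, $\beta>0$ and $b=\min\{1,\beta t\}$. The supremum, under Assumption 2.1, of the $(1-e^{-t})$-quantile of $|\Delta|$ is*
$$\asymp_d\ b^{1-2/d}m^{-1/d}+\sqrt{t/m}.$$

Thus the factor $\log(1/\delta)$, which is optimal for uniform stability, becomes $\log^{1-2/d}(1/\delta)$.

## 4 Conclusion and Future Works

Lipschitz stability and the geometry of the data combine through the single quantity $\beta W(\beta^2m)$. Two questions remain. **(i)** We do not know whether the factor $\lambda$ is needed in general metric spaces. **(ii)** We prove matching lower bounds on the tail only for the cube, and a formula for the worst-case quantiles of an arbitrary distribution is open.

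## References

- Ajtai, Komlós, Tusnády (1984). On optimal matchings. *Combinatorica*.
- Arya, Garg, Khandekar, Meyerson, Munagala, Pandit (2004). Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
- Bousquet, Klochkov, Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Chuang, Mroueh, Greenewald, Torralba, Jegelka (2021). Measuring generalization with optimal transport. arXiv:2106.03314.
- Dewasurendra (2026). The sharp tail of uniform stability. arXiv:2608.24098.
- Feldman, Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- Foster, Greenberg, Kale, Luo, Mohri, Sridharan (2019). Hypothesis set stability and generalization. arXiv:1904.04755.
- Fournier, Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *PTRF*.
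- Gottlieb, Kontorovich, Krauthgamer (2016). Adaptive metric dimensionality reduction. *Theoret. Comput. Sci.*
- Kontorovich (2014). Concentration in unbounded metric spaces and algorithmic stability. *ICML*.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Lei, Bonnerjee, Han, Wu (2026). Stability beyond bounded differences: sharp generalization bounds under finite $L_p$ moments. *ICML*.
- McShane (1934). Extension of range of functions. *Bull. AMS*.
- Montgomery-Smith (1990). The distribution of Rademacher sums. *Proc. AMS*.
- Nguyen-Cung, Nguyen (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Nguyen-Cung, Nguyen (2026b). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.
- Xu, Mannor (2012). Robustness and generalization. *Machine Learning*.
- Zhang, Liu, Tao (2018). An optimal transport view on generalization. arXiv:1811.03270.

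# Appendices

## A Technical Novelty Compared to Existing Literature

The upper bounds divide the data into about $\beta^2m$ cells. We use stability within cells and transport between them. Partitioning is familiar from Xu and Mannor (2012), and the two-copy randomization follows Nguyen-Cung and Nguyen (2026a). The norm $\Psi$ below is the one used by Montgomery-Smith (1990).

The main work is the lower bound, which uses two algorithms. The first overfits at the scale of nearest-neighbor distances (Lemma B.3). Its analysis borrows exchange arguments from facility location (Arya et al., 2004). The second captures the remaining transport cost through a convex potential (Lemmas B.5 and B.6). In Theorem 3.1, the idea of letting one of many random features win by a rare margin comes from Dewasurendra (2026).

Besides textbook inequalities, we use three results.

**(F1)** (Lei et al., Theorem 2.2.) Let $g$ be a function of independent variables that changes by at most $H_i(x_i,x_i')$ when $x_i$ is replaced by an independent copy $x_i'$. For $p\ge2$ and $y>0$,
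$$\mathbb P(|g-\mathbb Eg|>y)\le C_py^{-p}\sum_i\mathbb EH_i^p+2\exp\Big(-c_py^2\Big/\sum_i\mathbb EH_i^2\Big).$$

**(F2)** (Nguyen-Cung and Nguyen, 2026a, Theorem 1.) Let $g_1,\dots,g_n$ be functions of independent $x_1,\dots,x_n$, with $\mathbb E[g_i\mid x_i]=\mathbb E[g_i\mid x_{-i}]=0$. If changing any $x_j$ with $j\ne i$ changes $g_i$ by at most $\gamma$, then $\|\sum_ig_i\|_t\le16tn\gamma$ for $t\ge2$.

**(F3)** (Ledoux and Talagrand, Lemma 4.6.) Let $(\eta_i)$ and $(\xi_i)$ be sequences of independent symmetric variables. Suppose $\mathbb P(|\eta_i|>x)\le K\,\mathbb P(|\xi_i|>x)$ for all $i$ and $x>0$, where $K\ge1$. Then $\mathbb E\|\sum\eta_iv_i\|\le K\,\mathbb E\|\sum\xi_iv_i\|$ for vectors $v_i$ in any normed space.

## B Proofs of Theorems in Section 2

### B.1 Technical lemmas for the upper bounds

**Lemma B.1.** *Let $U=\frac1n\sum_{j\le n}\delta_{y_j}$, and let $Q=\sum_{j\le n}q_j\delta_{y_j}$ be a probability. For $m\ge n$,*
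$$W_Q(m)\le C\sqrt{n/m}\,\big(W(n)+\|U-\mathcal D\|+\|Q-\mathcal D\|\big).$$

*Proof.* Let $\mathcal P(\Lambda)=\mathbb E\|\sum_x\epsilon_xX_x\|$, where $x$ runs over a Poisson process of finite intensity $\Lambda$. This is monotone and subadditive in $\Lambda$. Symmetrization and $\mathbb P(\mathrm{Poi}(m)\ge m)\ge\frac12$ give $mW_Q(m)\le4\mathcal P(mQ)$.

Let $\xi_s$ be a sum of $\mathrm{Poi}(s)$ independent signs. For $s\ge1$,
$$\mathbb Ee^{\theta\xi_s/\sqrt s}=e^{s(\cosh(\theta/\sqrt s)-1)}\le e^{\cosh\theta-1}.$$
Taking $\theta=\log(1+x)$ gives $\mathbb P(|\xi_s|>2\sqrt s\,x)\le2e^x(1+x)^{-2x}$. On the other hand, the event of exactly $\lfloor x\rfloor+1$ signs, all positive, gives $\mathbb P(|\xi_1|>x)\ge e^{-1}(2x+2)^{-x-1}$. The ratio of these two bounds is bounded in $x>0$. By (F3), $\mathcal P(s\Lambda)\le C\sqrt s\,\mathcal P(\Lambda)$ whenever $\Lambda$ is a sum of unit masses.

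Take $s=m/n$ and $\Lambda=\sum_j\lceil nq_j\rceil\delta_{y_j}$, so that $nQ\le\Lambda\le nQ+nU$. Coupling the Poisson points gives
$$\mathcal P(mQ)\le C\sqrt s\,\big(2\mathcal P(n\mathcal D)+n\|Q-\mathcal D\|+n\|U-\mathcal D\|\big).$$
Finally, $kW(k)\le(n+k)W(n)$ for every $k$. Desymmetrization then yields $\mathcal P(n\mathcal D)\le4nW(n)$. ∎

**Lemma B.2.** *Let $u_1,\dots,u_m$ be functions on $\{\pm1\}^m$ with $|u_i|\le a_i$. Suppose flipping $\epsilon_j$ changes each $u_i$ by at most $2\beta a_j$. For $t\ge2$,*
$$\Big\|\sum_i\epsilon_iu_i\Big\|_t\le C\big(\beta t|a|_1+\Psi(a)\big),\qquad\Psi(a)=\inf_{a=a'+a''}\big(|a'|_1+\sqrt t\,|a''|_2\big).$$

*Proof.* Averaging each $u_i$ over $\epsilon_i$ changes the sum by at most $\beta|a|_1$. So assume $u_i$ does not depend on $\epsilon_i$, and discard indices with $a_i=0$. Let $B_k=\{i:2^{k-1}<a_i\le2^k\}$ and $m_k=|B_k|$. For $i\in B_k$, let $u_i'$ be the average of $u_i$ over the signs in $B_k$. Let $u_i''$ be its average over the signs in $\bigcup_{l\le k}B_l$.

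Conditionally on the signs outside $B_k$, (F2) gives
$$\Big\|\sum_{i\in B_k}\epsilon_i(u_i-u_i')\Big\|_t\le32\beta t\,m_k2^k.$$

For $i\in B_k$, the difference $u_i'-u_i''$ does not depend on the signs in $B_k$. By McDiarmid's inequality, its $L_t$ norm is at most $C\beta\sqrt t\sum_{l<k}2^l\sqrt{m_l}$. The inequalities of Khintchine and Minkowski then give
$$\Big\|\sum_{i\in B_k}\epsilon_i(u_i'-u_i'')\Big\|_t\le C\beta t\sum_{l<k}2^l\sqrt{m_km_l}\le C\beta t\sum_{l<k}2^{(l-k)/2}(m_k2^k+m_l2^l).$$
Both displays sum over $k$ to at most $C\beta t|a|_1$.

List the blocks by decreasing $k$. The terms $\epsilon_iu_i''$ are then martingale differences bounded by $a_i$. Split each in the proportions $a_i'/a_i$ and $a_i''/a_i$. The first parts sum to at most $|a'|_1$ in absolute value. Azuma's inequality bounds the $L_t$ norm of the rest by $C\sqrt t\,|a''|_2$. ∎

### B.2 Proof of the upper bound in Theorem 2.3

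Given $b\in(0,1]$, let $n=\lceil b^2m\rceil$. Choose $y_1,\dots,y_n$ whose empirical measure $U$ satisfies $\|U-\mathcal D\|\le W(n)$. An optimal coupling gives a pair $(z,I)$ with $z\sim\mathcal D$, $I$ uniform on $[n]$, and $\mathbb E\rho(z,y_I)\le W(n)$. Let $\mathcal D_j$ be the law of $z$ given $I=j$.

Generate the sample as independent pairs $(z_i,I_i)$. Given these, draw independent $z_i'\sim\mathcal D_{I_i}$. Put $a_i=\rho(z_i,z_i')$, so $\mathbb Ea_i\le2W(n)$. Write $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=\frac1m\sum_i(\mathcal D-\mathcal D_{I_i})\big(L(S,\cdot)\big),\qquad\Delta_2=\frac1m\sum_i(\mathcal D_{I_i}-\delta_{z_i})\big(L(S,\cdot)\big).$$
If $N_j$ counts the labels equal to $j$, then
$$|\Delta_1|\le V:=\Big\|\sum_j\Big(\frac{N_j}m-\frac1n\Big)\mathcal D_j\Big\|.$$
Replace each $\mathcal D_j$ by $\delta_{y_j}$ and apply Lemma B.1:
$$\mathbb EV\le W_U(m)+\frac1{\sqrt{nm}}\sum_j\|\mathcal D_j-\delta_{y_j}\|\le C\sqrt{n/m}\,W(n).$$
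If $n=1$ then $V=0$, and otherwise $n\le2b^2m$. In both cases
$$\mathbb EV\le Cb\,W(n).\tag{1}$$
Exchanging $z_i$ and $z_i'$ preserves the joint law, so
$$\mathbb E\Delta_2=\frac1m\sum_i\mathbb E[L(S^i,z_i)-L(S,z_i)]\le2\beta W(n).$$
Take $b=\beta$. ∎

### B.3 Proof of Theorem 2.4

We use (F1) in the following form. If $\|H_i\|_q\le8\|\rho\|_q/m$ for all $i\le m$ and $q\in\{2,p\}$, then
$$\mathbb P(g>\mathbb Eg+C_p\mathcal E)\le\delta/6.\tag{2}$$
If $b=1$, apply (2) to $\|\frac1m\sum_iX_{z_i}\|$, which dominates $|\Delta|$.

Otherwise $b=\beta t$, and we use the construction of Section B.2. Comparison with an independent third point gives $\|a_i\|_q\le2\|\rho\|_q$. Resampling $I_i$ changes $V$ by at most $\|\mathcal D_{I_i}-\mathcal D_{I_i'}\|/m$. By Jensen's inequality, this has $L_q$ norm at most $\|\rho\|_q/m$. So (1) and (2) give $V\le CbW(n)+C_p\mathcal E$, except with probability $\delta/6$.

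Next define
$$\Delta_3=\frac1m\sum_i[L(S,z_i')-L(S,z_i)],\qquad\sigma=\frac1m\Big(\sum_is_i^2\Big)^{1/2},\qquad s_i^2=\mathbb E[a_i^2\mid I_i].$$
Given the sample and its labels, $\Delta_3$ has mean $\Delta_2$ and variance at most $\sigma^2/2$. Chebyshev's inequality gives
$$\mathbb P(|\Delta_2|>x+\sigma)\le2\,\mathbb P(|\Delta_3|>x).\tag{3}$$
We have $\mathbb E\sigma\le2\|\rho\|_2/\sqrt m$ and $\|s_i\|_q\le\|a_i\|_q$. Hence (2) gives $\sigma\le C_p\mathcal E$, except with probability $\delta/6$.

Swap each pair $(z_i^+,z_i^-)=(z_i,z_i')$ according to a sign $\epsilon_i$, and put $S^\epsilon=(z_i^{\epsilon_i})_i$. Jointly with $a$, the variable $m\Delta_3$ has the law of $\sum_i\epsilon_iu_i$, where $u_i=L(S^\epsilon,z_i^-)-L(S^\epsilon,z_i^+)$. Given the pairs, Lemma B.2 applies. By Markov's inequality, except with probability $\delta/6$,
$$|\Delta_3|\le Cg,\qquad g=\big(b|a|_1+\Psi(a)\big)/m.$$
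Here $\mathbb Eg\le2bW(n)+2\|\rho\|_2\sqrt{t/m}$. Since $\Psi$ is a norm dominated by $|\cdot|_1$, the function $g$ is $(2/m)$-Lipschitz in each $a_i$, and (2) applies. Thus $|\Delta_3|\le CbW(n)+C_p\mathcal E$, except with probability $\delta/3$.

Combine this with (3) and the bounds on $V$ and $\sigma$. The failure probabilities sum to $\delta$. For bounded $\mathcal Z$, use McDiarmid's inequality in place of (2). ∎

### B.4 Technical lemmas for the lower bound

In this subsection $\mathcal Z$ is finite and $0<\beta\le1$. For $0<u<1$, let
$$r_u(z)=\min\{a\ge0:\mathcal D(B(z,a))>u\}.$$
This function is 1-Lipschitz, and $\mathcal D\{x:\rho(z,x)<r_u(z)\}\le u$.

**Lemma B.3.** *If $u\le2/3$ and $\beta^2mu\le1$, then $\Gamma_m(\beta)\ge c\beta\,\mathcal D(r_u)/\lambda$.*

*Proof.* **Step 1: choosing centers.** Let $k_0=1$ and $k_j=2^{k_{j-1}}$. Let $J\ge1$ be minimal with $k_{J-1}\ge\min\{\kappa^2,\beta mu\}$, so that $J\le C\lambda$. Put $r=r_u$ and $h=r/(200J)$.

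A *center of type $j$* is a pair $\alpha=(y,j)\in\mathcal Z\times[J]$. Set $d_\alpha(z)=\rho(z,y)+20j\,h(y)$. For a set $\mathcal C$ of centers containing all centers of type $J$, define
$$g=\min_{\alpha\in\mathcal C}d_\alpha,\qquad\operatorname{cost}(\mathcal C)=u\sum_{(y,j)\in\mathcal C,\ j<J}\frac{h(y)}{k_j}.$$
Fix such a set minimizing $\mathcal D(g)+\operatorname{cost}(\mathcal C)$. Then $g$ is 1-Lipschitz and $g\le r/10$.

Call $\alpha=(y,j)\in\mathcal C$ *active at $z$* if $d_\alpha(z)\le g(z)+h(y)$. Let $N_\alpha=\{x:d_\alpha(x)\le g(x)+2h(y)\}$. For $x\in N_\alpha$ we have $\rho(x,y)\le g(x)$, and therefore
$$\rho(x,y)\le r(x)/10\le r(y)/9,\qquad0.9h(x)\le h(y)\le1.1h(x).\tag{4}$$
Minimality has three consequences.

(a) *If $j<J$ and $h(y)>0$, then $\mathcal D(N_\alpha)\le u/k_{j-1}$.* For $j=1$ this follows from (4). For $j\ge2$, adding $(y,j-1)$ would lower $g$ by at least $18h(y)$ on $N_\alpha$, at cost $uh(y)/k_{j-1}$.

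(b) *If $(y,J)$ is active at $z$ and $h(z)>0$, then $\rho(z,y)\le2h(y)$, and $B_z=B(z,6h(z))$ has mass at most $u/k_{J-1}$.* Activity gives $\rho(z,y)+r(y)/10\le r(z)/10+h(y)$, which proves the first claim. The second is immediate if $J=1$. For $J\ge2$, activity gives $g(z)\ge r(z)/10-1.1h(z)$. So on $B_z$,
$$g\ge r(z)/10-7.1h(z),\qquad d_{(z,J-1)}\le r(z)/10-14h(z).$$
Adding $(z,J-1)$ costs $uh(z)/k_{J-1}$, and the claim follows.

(c) *$\operatorname{cost}(\mathcal C)\le44\,\mathcal D(h)$.* Raising every type $j<J$ to $j+1$ at least halves the cost. By (4), it increases $g$ by at most $22h$.

**Step 2: the algorithm.** For $\alpha=(y,j)\in\mathcal C$, define
$$K_\alpha(x)=\begin{cases}\frac12\min\{h(y),\,(g(x)+2h(y)-d_\alpha(x))_+\},&j<J,\\[2pt] \frac12\min\{h(y),\,(3h(y)-\rho(x,y))_+\},&j=J.\end{cases}$$
These functions are 1-Lipschitz. Suppose $\alpha$ is active at $z$ and $h(z)>0$. Then $K_\alpha$ takes its largest value $h(y)/2$ at $z$. It vanishes outside $N_\alpha$ if $j<J$, and outside $B_z$ if $j=J$. In either case, (4) shows that $K_\alpha(x)=0$ whenever $\rho(x,z)\ge r(z)$.

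For a small universal $\eta\le1/2$, put
$$\zeta_\alpha(S)=\eta\beta\sum_i\big(K_\alpha(z_i)-\mathcal D(K_\alpha)\big).$$
Let $\xi_\alpha(S)$ be $h(y)/2+\zeta_\alpha(S)$ clipped to $[0,h(y)]$, and define
$$L(S,z)=\min_{\alpha\in\mathcal C}\{d_\alpha(z)-\xi_\alpha(S)\}.$$
This satisfies Assumption 2.1, and every minimizing center is active at $z$.

Let $z\sim\mathcal D$ be independent of $S$, and let $S^z$ be $S$ with $z_1$ replaced by $z$. By symmetry, $\mathbb E\Delta=\mathbb E[L(S,z)-L(S^z,z)]$. If $\alpha$ attains $L(S,z)$, then $K_\alpha(z)\ge K_\alpha(z_1)$, so
$$L(S,z)-L(S^z,z)\ge\xi_\alpha(S^z)-\xi_\alpha(S)\ge0.$$
The middle term equals $\eta\beta h(y)/2$ if $\rho(z,z_1)\ge r(z)$ and $|\zeta_\alpha(S)|\le h(y)/4$. The first event has probability at least $1/3$. Let $\pi(z)$ be the probability that some center active at $z$ violates the second inequality. Then
$$\mathbb E\Delta\ge0.45\,\eta\beta\int h(z)\big(\tfrac13-\pi(z)\big)\,d\mathcal D(z).\tag{5}$$

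**Step 3: clipping is rare.** Consider a center of type $j<J$ with $h(y)>0$. Minimality of $J$ gives $k_{j-1}<\beta mu\le1/\beta$. So the summands of $\zeta_\alpha$ are bounded by $\eta h(y)/(2k_{j-1})$. By (a), their total variance is at most $\eta^2h(y)^2/(4k_{j-1})$. For small $\eta$, Bernstein's inequality gives
$$\mathbb P\big(|\zeta_\alpha|>h(y)/4\big)\le2e^{-k_{j-1}/(10\eta)}\le10^{-3}/k_j.$$
By (4), (a) and (c), these centers contribute at most $10^{-3}\operatorname{cost}(\mathcal C)/0.9\le0.05\,\mathcal D(h)$ to $\mathcal D(h\pi)$.

Now fix $z$ with $h(z)>0$ at which some center of type $J$ is active, and put $v=\mathcal D(B_z)$. The maximum over all such centers satisfies
$$\mathbb E\max_\alpha|\zeta_\alpha|\le C\eta\beta h(z)\min\{mv,\ \kappa\sqrt{mv}\}.$$
The first estimate holds because $0\le K_\alpha\le h(z)\mathbf 1_{B_z}$. For the second, symmetrize and keep only the sample points in $B_z$. Write
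$$2K_\alpha=(3h(y)-\rho(\cdot,y))_+-(2h(y)-\rho(\cdot,y))_+.$$
Apply the contraction principle to each part, and then the definition of $\kappa$, noting that $y\in B_z$.

By (b) and the choice of $J$, this expectation is at most $C\eta h(z)$. For small $\eta$, Markov's inequality shows that type $J$ contributes at most $0.05$ to $\pi(z)$. Hence (5) gives $\mathbb E\Delta\ge0.1\,\eta\beta\,\mathcal D(h)$. ∎

Define the mean nearest-neighbor distance $q(l)=\mathbb E\min_{i\le l}\rho(z,y_i)$, where all points are independent with law $\mathcal D$.

**Lemma B.4.** *With $\gamma=\lambda\Gamma_m(\beta)/\beta$, we have $q(l)\le C\gamma\,(1+\sqrt{\beta^2m/l})$ for all $l\ge1$.*

*Proof.* For $u\le2/3$, apply Lemma B.3 at stability level $\min\{\beta,(mu)^{-1/2}\}$. This gives $\mathcal D(r_u)\le C\gamma(1+\sqrt{\beta^2mu})$. Two balls of mass above $2/3$ intersect, so $q(1)\le2\mathcal D(r_{2/3})$. This proves the case $l=1$.

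Since $u\mapsto r_u(z)$ is the quantile function of $\rho(z,y_1)$,
$$q(l)=\int_0^1l(1-u)^{l-1}\mathcal D(r_u)\,du.$$
The part over $u\le2/3$ obeys the claimed bound by Jensen's inequality. The rest is at most $l3^{1-l}q(1)\le Cq(1)/\sqrt l$. ∎

For a class $\mathcal F$ of functions, put $\Phi(\mu)=\sup_{f\in\mathcal F}\mu(f)$ and $W^{\mathcal F}(k)=\mathbb E\Phi(\frac1k\sum_{i\le k}X_{z_i})$.

**Lemma B.5.** *For every nonempty class $\mathcal F$ of 1-Lipschitz functions and every $N\ge1$,*
$$\Gamma_m(\beta)\ge\beta\big[W^{\mathcal F}(N)-(1+\beta m/N)\,W^{\mathcal F}(m)\big].$$

*Proof.* Let $\nu_j=\sum_{i\le j}X_{y_i}$ for an independent auxiliary sample, and let $\mu=\beta\sum_{i\le m}X_{z_i}$. Define
$$L(S,z)=-\frac1N\sum_{j=0}^{N-1}\mathbb E_y\,\Phi(\nu_j+\mu+X_z).$$
Since $\Phi$ is 1-Lipschitz for $\|\cdot\|$, Assumption 2.1 holds. Put $\mu^-=\mu-\beta X_{z_1}$ and $F_j=\mathbb E\Phi(\nu_j+\mu^-)$. Then
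$$\mathbb E\Delta=\frac1N\sum_{j=0}^{N-1}\Big[\mathbb E\Phi\big(\nu_j+\mu^-+(1+\beta)X_{z_1}\big)-\mathbb E\Phi(\nu_{j+1}+\mu)\Big].$$
By convexity in the coefficient of $X_{z_1}$, the first expectation is at least $F_{j+1}+\beta(F_{j+1}-F_j)$.

For the second, write $\mu=(1-\frac1m)\mu+\frac1m\mu$. The first part is the average of the $m$ leave-one-out sums. By sublinearity, the second expectation is at most $F_{j+1}+\beta W^{\mathcal F}(m)$.

Summing gives $\mathbb E\Delta\ge\beta[(F_N-F_0)/N-W^{\mathcal F}(m)]$. By Jensen's inequality, $F_N\ge NW^{\mathcal F}(N)$ and $F_0\le\beta mW^{\mathcal F}(m)$. ∎

To use Lemma B.5, we need a class that captures the transport cost at sample size $N$ and has only square-root fluctuations at larger sizes.

**Lemma B.6.** *Let $N\le m$ be a power of two. Suppose $q(l)\le\theta\sqrt{N/l}$ for all $l\le N$. Then some class $\mathcal F$ of 14-Lipschitz functions satisfies*
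$$W^{\mathcal F}(N)\ge W(N)-C\theta,\qquad W^{\mathcal F}(m)\le C\sqrt{N/m}\,\big(W(N)+\theta\big).$$

*Proof.* **Step 1: a hierarchy of nets.** Draw $y_1,\dots,y_N$ independently from $\mathcal D$. Give an index $i\ge2$ level $s\ge0$ if $N2^{-s-1}<i\le N2^{-s}$. Its parent is the index of a nearest point among the first $N2^{-s-1}$. Let $\omega_i$ be $(s+1)(s+2)$ times the distance to that point, and let $\omega_1=\infty$.

Levels strictly increase along a chain of parents, and $\sum_s\frac1{(s+1)(s+2)}=1$. So for any $a\ge0$, following parents until the first index with $\omega_i>a$ moves a distance at most $a$. Moreover,
$$\mathbb E\sum_{i\ge2}\omega_i=\sum_s(s+1)(s+2)\,N2^{-s-1}q(N2^{-s-1})\le C\theta N.$$
Let $\tau(z)=\min_i\rho(z,y_i)$, and let $U$ be the empirical measure of the $y_i$. By Markov's inequality, we can fix points with
$$\sum_{i\ge2}\omega_i\le C\theta N,\qquad\mathcal D(\tau)\le4\theta,\qquad\|U-\mathcal D\|\le4W(N).$$
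For each $z$, choose $i(z)$ with $\omega_{i(z)}>\tau(z)$ and $\rho(z,y_{i(z)})\le2\tau(z)$.

**Step 2: the class.** For each 1-Lipschitz $f$ with $f(y_1)=0$, define a variant of McShane's extension,
$$\tilde f(z)=\min_i\big\{f(y_i)+2\rho(z,y_i)+12(\tau(z)-\omega_i)_+\big\}.$$
Let $\mathcal F$ consist of these functions, which are 14-Lipschitz.

The $i$-th term is at least $f(z)+\rho(z,y_i)+12(\tau(z)-\omega_i)_+$. The term with index $i(z)$ is at most $f(z)+6\tau(z)$. Hence $f\le\tilde f\le f+6\tau$, which gives $W^{\mathcal F}(N)\ge W(N)-24\theta$. It also follows that the minimum may be restricted to
$$I(z)=\{i:\rho(z,y_i)\le6\tau(z),\ \omega_i\ge\tau(z)/2\},$$
a set that contains $i(z)$.

**Step 3: its fluctuations.** Write $\tilde f(z)=f(y_{i(z)})+e_f(z)$, so that $|e_f|\le8\tau$. Let $Q$ be the law of $y_{i(z)}$. The first summand contributes $W_Q(m)$ to $W^{\mathcal F}(m)$. Since $\|Q-\mathcal D\|\le8\theta$, Lemma B.1 bounds this as required.

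For the residual, fix $k\in\mathbb Z$ and put
$$E_k=\{2^k<\tau\le2^{k+1}\},\qquad T_k=\{i:\omega_i>2^{k-1}\},\qquad n_k=|T_k|-1.$$
For $z\in E_k$ we have $I(z)\subset T_k$. The value $e_f(z)$ depends on $f$ only through the differences $f(y_i)-f(y_{i(z)})$, $i\in I(z)$, and is 1-Lipschitz in them for the maximum norm. Each difference has absolute value at most $16\cdot2^k$.

Let $0<\varepsilon\le1$, and suppose $f$ and $f'$ agree on $T_k$ to within $\varepsilon2^k$ *modulo* $64\cdot2^k$. Then their corresponding differences agree to within $2\varepsilon2^k$ as real numbers. So the class $\{e_f\mathbf 1_{E_k}\}$ has a uniform $2\varepsilon2^k$-net of size at most $\lceil64/\varepsilon\rceil^{n_k}$.

By symmetrization and Dudley's entropy bound, this class contributes at most $C2^k\sqrt{n_k\mathcal D(E_k)/m}$ to $W^{\mathcal F}(m)$. When $n_k=0$ it consists of one function and contributes zero. Finally,
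$$\sum_k2^kn_k\le4\sum_{i\ge2}\omega_i\le C\theta N,\qquad\sum_k2^k\mathcal D(E_k)\le\mathcal D(\tau)\le4\theta.$$
By Cauchy–Schwarz, the residuals contribute at most $C\theta\sqrt{N/m}$ in total. ∎

### B.5 Proof of the lower bound in Theorem 2.3

First let $\mathcal Z$ be finite, and put $\gamma=\lambda\Gamma_m(\beta)/\beta$. We must show $W(\beta^2m)\le C\gamma$. If $\beta^2m\le1$, this follows from Lemma B.4, because $W(1)=q(1)$.

Suppose next that $\beta^2m>1$ and $\beta\le1/C_0$, for a large constant $C_0\ge2$. Choose a power of two $N$ with $C_0\beta^2m\le N<2C_0\beta^2m$. Then $N\le m$. By Lemma B.4, Lemma B.6 applies with $\theta=C\gamma$. Applying Lemma B.5 to $\mathcal F/14$ gives
$$14\gamma\ge W(N)-C\gamma-C\Big(\sqrt{N/m}+\sqrt{\beta^2m/N}\Big)\big(W(N)+\gamma\big),$$
with $C$ independent of $C_0$. The two square roots sum to at most $3/\sqrt{C_0}$. Fixing $C_0$ large yields $W(N)\le C\gamma$. For $n=\lceil\beta^2m\rceil\le N$, we conclude that
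$$W(n)\le(N/n)\,W(N)\le2C_0\,C\gamma.$$
If $\beta>1/C_0$, apply the cases already proved to $\beta/C_0$, and use the monotonicity of $\Gamma_m$ and $W$.

For general $\mathcal Z$, choose a finitely supported $\mathcal D'$ with $\|\mathcal D'-\mathcal D\|\le\varepsilon$. Passing to its support does not increase $\kappa$, and $W_{\mathcal D'}\ge W-2\varepsilon$. Assumption 2.1 says exactly that $L$ is 1-Lipschitz for the metric $\beta\sum_i\rho(z_i,z_i')+\rho(z,z')$. By McShane's theorem, any admissible $L$ on the finite space extends to an admissible $L$ on $\mathcal Z$. Replacing $\mathcal D'$ by $\mathcal D$ changes its expected gap by at most $2(\beta m+1)\varepsilon$. Let $\varepsilon\to0$. ∎

## C Proof of Theorem 3.1

Constants in this section may depend on $d$. The upper bound is the bounded case of Theorem 2.4. For the lower bound, decrease $\beta$ if necessary so that $b=\beta t$. We will choose a small constant $c_2\le1$, and then large constants $C_0$ and $t_0$.

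If $b^2m\le C_0t$, the claimed rate is $O(\sqrt{t/m})$. Take $L(S,z)$ to be the first coordinate of $z$, and split the sample into $k=\lceil ct\rceil$ nearly equal blocks. Each centered block sum is below $-c'\sqrt{m/k}$ with probability at least a constant. For small $c$ and large $t_0$, all of these events occur with probability above $e^{-t}$. In that case $\Delta\gtrsim\sqrt{t/m}$.

Now suppose $b^2m>C_0t$. Divide the cube into $N$ equal subcubes of side $r=N^{-1/d}$, where $2^{-d}c_2b^2m\le N\le c_2b^2m$. On the $j$-th subcube let $\phi_j$ be the distance to its boundary, and let $\phi_j=0$ elsewhere. For $\sigma\in\{\pm1\}^N$, the function $f_\sigma=\sum_j\sigma_j\phi_j$ is 1-Lipschitz and bounded by $r/2$. Put
$$v_j(S)=\sum_i\big(\phi_j(z_i)-\mathcal D(\phi_j)\big),\qquad a=r\sqrt{m/N}.$$
For any list of sign vectors, the loss
$$L(S,z)=-\max_{\sigma\text{ in the list}}\{\beta\langle\sigma,v(S)\rangle+f_\sigma(z)\}$$
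satisfies Assumption 2.1. Call $\langle\sigma,v\rangle$ the *score* of $\sigma$.

Since $N\le m$, we have $\mathbb Ev_j^2\asymp a^2$ and $\mathbb Ev_j^4\lesssim a^4$. By the Paley–Zygmund inequality and averaging over $j$, there is $c_1=c_1(d)\in(0,1)$ with the following property. With probability at least $c_1$, at least $c_1N$ indices are *large*, meaning $|v_j|\ge c_1a$. Fix such a sample.

Let $s=\lceil c_1N/10\rceil$, and draw a list of $2^{s+2}$ independent uniform sign vectors. Call the list *good* if it has both of the following properties.

1. Some vector has score at least $sc_1a$. A given vector does so with probability at least $2^{-s-1}$: it suffices that it match the sign of $v$ on $s$ specified large indices and that the remaining sum be nonnegative. So this property has probability at least $1-e^{-2}$.
2. Every vector disagrees with the sign of $v$ on at least $c_1N/4$ large indices. By Hoeffding's inequality, this fails with probability at most $2^{s+2}e^{-c_1N/8}$.

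For large $C_0$, and hence large $N$, at least half of all lists are good.

Let $k=\lceil r/(\beta c_1a)\rceil\le\lceil\sqrt{c_2}\,t/c_1\rceil$. For large $C_0$ we have $k\le c_1N/4$. In a good list, take the first vector of highest score and correct $k$ of its disagreements on large indices. The resulting vector $\sigma^*$ outscores every other vector by at least $2r/\beta$. So $L(S,\cdot)$ equals $-f_{\sigma^*}$ plus a constant, and
$$\Delta=\frac{\langle\sigma^*,v\rangle}m\ge\frac{sc_1a}m\gtrsim b^{1-2/d}m^{-1/d}.\tag{6}$$

Each good list produces at least $\binom{\lceil c_1N/4\rceil}k$ lists satisfying (6). Each of these comes from at most $\binom Nk$ good lists, because the altered vector is its unique top scorer. Therefore (6) holds with probability at least $\frac{c_1}2\big(\frac{c_1}{4e}\big)^k$ over the sample and the list. This exceeds $e^{-t}$ when $c_2$ is small and $t_0$ is large. By Fubini's theorem, some fixed list achieves the same probability over the sample alone. ∎
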